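# Sharp Regularization Thresholds for Asynchronous Distributed Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Asyn-PD algorithm of Li, Yemini and Wai solves a dual-regularized resource allocation problem with $n$ workers and a buffered server. Its analysis assumes bounded delays and equal update rates. We determine how large the regularizer $\upsilon$ must be once these assumptions are removed. For $\mu$-strongly convex costs and a constraint matrix $A$, the critical value of $\mu\upsilon/\|A\|^2$ is exactly $1$ if the update rates fluctuate while delays and idle times stay bounded. It is $(1+o(1))\pi^{-1}\ln n$ if the delays are unbounded but each link delivers in order. It has order $\sqrt n$ if messages may overtake one another. These values are worst cases over the number of resources. They hold with stochastic gradients, vector decisions and general compact convex feasible sets.

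**Keywords:** resource allocation, primal-dual algorithm, unbounded delays, truncated variation.

## I. Introduction

Suppose that $n$ workers share $m$ resources through one server and wish to solve

$$\min_{\theta_i\in\mathcal C_i,\ i\in[n]}\ \sum_{i=1}^n f_i(\theta_i)\quad\text{subject to}\quad A\theta:=\sum_{i=1}^nA_i\theta_i\le b, \tag{1}$$

where worker $i$ observes only noisy gradients of $f_i$. Following [2], the Asyn-PD algorithm [1] prices the resources with a dual variable carrying a Tikhonov regularizer $\upsilon>0$. Every agent steps on the buffered values it currently holds, without waiting for the others.

The $\mathcal O(1/k)$ guarantee of [1] is stated for every $\upsilon>0$ under two scheduling assumptions. Delays must be bounded, and every agent must update *exactly* $p$ times in every window of $B$ iterations. The second assumption makes the activations periodic and all agents equally fast, so it excludes persistent stragglers.

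Guarantees for general schedules usually rest on contraction in a weighted maximum norm [3], [4], or on the related quasidominance condition [5]. With one block per agent, this requires $\mu\upsilon>\sum_i\|A_i\|^2$, and the right side can be as large as $\min\{m,n\}\|A\|^2$. Spectral conditions are known for symmetric linear iterations without delays [6]. Unbounded delays are covered in [7], [8], but with blocks drawn at random, which is unavailable when each block belongs to one worker. For primal-dual methods, [9] shows that disagreement on the dual variable can prevent convergence. Accordingly, [9], [10] require the workers to use a common dual variable. This leaves the following question.

> *How much dual regularization makes Asyn-PD converge on every schedule, and does the order in which messages arrive matter?*

Our contributions are as follows.

- If "exactly $p$ times" is weakened to "at least once", the threshold for $\mu\upsilon/\|A\|^2$ is exactly $1$, for all $m$ and $n$.
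- Under unbounded in-order delays, the threshold has order $\ln(1+\min\{m,n\})$. It equals $(1+o(1))\pi^{-1}\ln n$ when $m\ge n$. This is our main result. The workers need not agree on the price.
- Without the ordering, the threshold has order $\sqrt{\min\{m,n\}}$. This part adapts the classical arguments of [3], [4].

With unbounded delays, arbitrarily many messages can be in transit. We therefore bound a seminorm of the entire trajectory that no in-order delay can increase. It comes from real interpolation between sequences of bounded variation and bounded sequences [11]. Pisier and Xu [12] showed that the resulting space is close to Hilbert space in type and cotype, which suggested its use here. Our estimate uses the refinement of Riemann sums from Young integration [13]. The matching example rests on triangular truncation [14], [15], which Oswald [16] used to study successive over-relaxation.

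**Notations.** Norms are Euclidean or spectral. $\mathcal P_{\mathcal C}$ is the projection onto $\mathcal C$, and $N_{\mathcal C}$ is the normal cone. Intervals are *non-overlapping* if they share at most endpoints. The letter $C$ denotes universal constants, and $K$ denotes constants that may depend on the instance.

## II. Problem Statement and Algorithm

### A. Preliminaries on the Regularized Problem

The target is the unique saddle point $(\theta^\star,\lambda^\star)$ on $\prod_i\mathcal C_i\times\Lambda$ of

$$\mathcal L(\theta,\lambda)=\sum_i f_i(\theta_i)+\langle\lambda,A\theta-b\rangle-\tfrac\upsilon2\|\lambda\|^2 .$$

As in [1], the error is $\Delta^k=\|\theta^k-\theta^\star\|^2+\|\lambda^k-\lambda^\star\|^2$.

### B. The Asyn-PD Algorithm and Its Schedules

The *agents* are the workers and the server $s$. Put $\gamma_i^k=\gamma_k$ if agent $i$ is active at iteration $k$, and $\gamma_i^k=0$ otherwise. Let $\tau_i(k)\in\{0,\dots,k\}$ be the time stamp of the server's copy of $\theta_i$. Let $\tau_i'(k)\in\{0,\dots,k\}$ be that of worker $i$'s copy of $\lambda$. With gradient noise $\xi_i^k$, Asyn-PD is

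$$\begin{aligned}
\theta_i^{k+1}&=\mathcal P_{\mathcal C_i}\big[\theta_i^k-\gamma_i^k\big(\nabla f_i(\theta_i^k)+\xi_i^k+A_i^\top\lambda^{\tau_i'(k)}\big)\big],\\
\lambda^{k+1}&=\mathcal P_\Lambda\big[\lambda^k+\gamma_s^k\big(Av^k-b-\upsilon\lambda^k\big)\big],\qquad v_i^k=\theta_i^{\tau_i(k)} .
\end{aligned}\tag{2}$$

A *schedule* is a deterministic choice of activations and stamps such that all stamps tend to infinity and $\sum_k\gamma_i^k=\infty$ for every agent. An agent may step several times on the same buffer. We distinguish two subclasses.

- A schedule is *bounded* if, for some finite $B$, all delays are at most $B$ and every agent is active in every $B$ consecutive iterations.
- A schedule is *ordered* if every $\tau_i$ and every $\tau_i'$ is non-decreasing. Delays and idle times may be unbounded, and messages may be lost.

## III. Convergence Analysis

**A1.** The sets $\mathcal C_i\subset\mathbb R^{d_i}$ and $\Lambda\subset\mathbb R_+^m$ are nonempty, compact and convex. Each $f_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^{d_i}$, and $A\ne0$.

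**A2.** Given the past, $\xi_i^k$ has mean zero and second moment at most $\sigma^2$.

**A3.** The steps are non-increasing, with $0<\gamma_k\le\min\{1/L,1/\upsilon\}$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^{3/2}<\infty$.

A3 includes the rule $\gamma_k=c_0/(c_1+k)$ of [1] for large enough $c_1$.

Fix $m$, $n$ and a class of schedules. Its *threshold* is the supremum of $\mu\upsilon/\|A\|^2$ over the instances satisfying A1–A3 for which some initial point and some schedule in the class give $\mathbb P(\Delta^k\to0)<1$. Write $\Gamma_{\rm bdd}$, $\Gamma_{\rm ord}$ and $\Gamma_{\rm all}$ for the thresholds of bounded, ordered and all schedules.

**Theorem 1.** *Let $r=\min\{m,n\}$ and $\bar r=\min\{m^2,n\}$. For a universal constant $C_0$,*

$$\text{(i)}\quad \Gamma_{\rm bdd}=1,$$

$$\text{(ii)}\quad \max\Big\{1,\frac{\ln r}{\pi}-\frac12\Big\}\le\Gamma_{\rm ord}\le\bar\Gamma:=\frac{\ln\bar r}{\pi}+C_0\sqrt{1+\ln\bar r},$$

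$$\text{(iii)}\quad \sqrt{r/8}\le\Gamma_{\rm all}\le\sqrt r .$$

*The lower bounds hold with exact gradients, for every step size sequence allowed by A3.*

By (i), vanishing steps cannot compensate for fluctuating speeds. Parts (ii) and (iii) quantify the value of time stamps. If each agent discards any message older than the one it holds, every schedule becomes ordered. The threshold then falls from order $\sqrt r$ to order $\ln r$.

With exact gradients we also obtain a rate. Call $0=k_0<k_1<\cdots$ *rounds* if every agent is active in each $[k_j,k_{j+1})$ and all stamps at iterations $k\ge k_{j+1}$ are at least $k_j$.

**Theorem 2.** *Assume A1, exact gradients, a constant step $0<\gamma\le\min\{1/L,1/\upsilon\}$, and $\mu\upsilon>\bar\Gamma\|A\|^2$. There are $K$ and $\beta<1$, independent of the schedule, such that on every ordered schedule $\Delta^k\le K\beta^j$ for all $k\ge k_j$.*

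### A. Proof Outline

We state five lemmas and deduce the upper bounds of Theorem 1. The lower bounds are proved in Section IV. The appendices prove the lemmas and Theorem 2.

Without noise, every agent takes steps of the form

$$x^+=\mathcal P_{\mathcal C}[x-\gamma(\nabla\Phi(x)+u)],\tag{3}$$

where $\Phi$ is $\alpha$-strongly convex and $(1/\gamma)$-smooth, and $u$ is an *input*. For the server, $\Phi(\lambda)=\frac\upsilon2\|\lambda\|^2+\langle b,\lambda\rangle$ and $u=-Av$. Let $\chi(u)$ be the *best response*, the minimizer of $\ell=\Phi+\langle u,\cdot\rangle$ on $\mathcal C$. It is $(1/\alpha)$-Lipschitz. The *residual* is $\rho(x,u)=\operatorname{dist}(0,\nabla\Phi(x)+u+N_{\mathcal C}(x))$.

**Lemma 1.** *For $x,x',y\in\mathcal C$ and $\gamma>0$, the step (3) satisfies:*

(a) $\|x^+-x'^+\|\le(1-\alpha\gamma)\|x-x'\|+\gamma\|u-u'\|$, *where $x'$ has input $u'$;*

(b) $\gamma\rho(x^+,u)\le\|x^+-x\|$ *and* $\alpha\|x^+-x\|\le\rho(x,u)-\rho(x^+,u)$;

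(c) $\ell(x^+)+\frac1{2\gamma}\|x^+-y\|^2\le\ell(y)+\frac{1-\alpha\gamma}{2\gamma}\|x-y\|^2$.

If the steps have infinite sum, (a) gives, for every $\bar u$,

$$\limsup_k\|x^k-\chi(\bar u)\|\le\alpha^{-1}\limsup_k\|u^k-\bar u\|.\tag{4}$$

Let $\hat\theta_i$ follow worker $i$'s recursion from $\theta_i^0$ with the same realized prices but without noise. Put $\delta_i=\theta_i-\hat\theta_i$.

**Lemma 2.** *Under A1–A3, almost surely $\delta_i^k\to0$ and*

$$\sum_k\gamma_i^k\|\delta_i^k\|<\infty,\qquad \sum_k\big(\|\delta_i^k\|+\|\delta_i^{k+1}\|\big)\|\delta_i^{k+1}-\delta_i^k\|<\infty .$$

For bounded schedules we use a nonsmooth Lyapunov function of the decisions $x$, a running average $y$ of them, and the price. With $\ell_i=f_i+\langle A_i^\top\lambda,\cdot\rangle$, define

$$g(y,\lambda)=\max_{\lambda'\in\Lambda}\langle\lambda'-\lambda,\ Ay-b-\upsilon\lambda\rangle\ge0,$$

$$V(x,y,\lambda)=\sum_i\max\big\{\ell_i(y_i),\ \ell_i(x_i)+\tfrac\mu2\|x_i-y_i\|^2\big\}-\langle\lambda,b\rangle-\tfrac\upsilon2\|\lambda\|^2+2g(y,\lambda).$$

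**Lemma 3.** *Let $\eta=\frac12(\mu-\|A\|^2/\upsilon)>0$. A noiseless step of $x_i$ at price $\lambda$ does not increase $V$. For $t\in(0,1]$, let $y^+=y+t(x-y)$ and $\lambda^+=\mathcal P_\Lambda[\lambda+\frac t\upsilon(Ax-b-\upsilon\lambda)]$. Then*

$$V(x,y^+,\lambda^+)\le V(x,y,\lambda)-t\big(\eta\|x-y\|^2+g(y,\lambda)\big).$$

For ordered schedules we use a seminorm built from a version of the truncated variation [17]. For a finite sequence $x$, let $\operatorname{TV}(x)=\sum_k\|x^{k+1}-x^k\|$ and

$$T_x(\epsilon)=\min\Big\{\operatorname{TV}(z):\max_k\|x^k-z^k\|\le\frac\epsilon2\Big\},\qquad [x]^2=2\int_0^\infty T_x(\epsilon)\,d\epsilon .$$

For an infinite sequence, $[x]$ is the supremum over initial segments. For a sequence with one block per worker, put $\mathsf N(x)^2=\sum_i[x_i]^2$. We use four properties.

**(S1)** If $D_j$ are the norms of increments of $x$ over non-overlapping intervals, then $\sum_j(D_j-\epsilon)_+\le T_x(\epsilon)$. Integrating gives $\sum_jD_j^2\le[x]^2$. In particular, $x$ converges if $[x]<\infty$.

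**(S2)** $[\cdot]$ is a seminorm, and $[Hx]\le\|H\|[x]$ for a matrix $H$. For the triangle inequality, integrate $T_{x+y}((a+a')\epsilon)\le T_x(a\epsilon)+T_y(a'\epsilon)$ with $a=[x]$ and $a'=[y]$.

**(S3)** A non-decreasing reindexing does not increase $[x]$, since it can be applied to $z$ as well.

**(S4)** $[x]^2\le4\sum_k(\|x^k\|+\|x^{k+1}\|)\|x^{k+1}-x^k\|$. Indeed, let $z^k$ be $x^k$ minus its projection onto the ball of radius $\epsilon/2$. This map is nonexpansive and vanishes on that ball.

The next two lemmas say that a worker does not amplify the seminorm and that the server amplifies it at most logarithmically.

**Lemma 4.** *Any run of (3), with varying and possibly zero steps, satisfies $\alpha[x]\le[u]+\rho(x^0,u^0)$.*

**Lemma 5.** *For every buffer sequence $v$, the server's iterates satisfy*

$$\upsilon\,\mathsf N(A^\top\lambda)\le\bar\Gamma\,\|A\|^2\,\mathsf N(v)+C\|A\|\rho_s,$$

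*where $\rho_s$ is the server's initial residual.*

**Proof of Theorem 1, upper bounds.** *Part (ii).* Restrict all sequences to a finite horizon, so that all seminorms are finite. By (S3), $\mathsf N(v)\le\mathsf N(\theta)$, and worker $i$'s input has seminorm at most $[A_i^\top\lambda]$. Lemmas 4 and 5 give

$$\mathsf N(\theta)\le\mathsf N(\hat\theta)+\mathsf N(\delta)\le\frac{\bar\Gamma\|A\|^2}{\mu\upsilon}\,\mathsf N(\theta)+K+\mathsf N(\delta).\tag{5}$$

By Lemma 2 and (S4), $\mathsf N(\delta)$ is almost surely bounded in the horizon. If $\mu\upsilon>\bar\Gamma\|A\|^2$, so is $\mathsf N(\theta)$, and $\theta^k$ converges by (S1). By (4), $\lambda^k$ converges too, and the two limits are best responses to each other. They form the saddle point.

*Part (iii).* Let $R=\limsup_k\|\lambda^k-\lambda^\star\|$. By (4) and Lemma 2, $\limsup_k\|\theta_i^k-\theta_i^\star\|\le\|A_i\|R/\mu$. Since $\|A_i\|\le\|A\|$ and $\sum_i\|A_i\|^2\le\|A\|_F^2$,

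$$\sum_i\|A_i\|^2\le r\|A\|^2.\tag{6}$$

Applying (4) to the server yields $R\le\sqrt r\,\|A\|^2R/(\mu\upsilon)$. Hence $R=0$ when $\mu\upsilon>\sqrt r\|A\|^2$.

*Part (i).* Let $\mu\upsilon>\|A\|^2$. Constants here may depend on $B$. For any agent $i$ and any sequence $c_k\ge0$,

$$\sum_k\gamma_i^kc_k<\infty\ \text{ and }\ \sum_k\gamma_k|c_{k+1}-c_k|<\infty\quad\Longrightarrow\quad\sum_k\gamma_kc_k<\infty.\tag{7}$$

This follows by comparing each $k\ge B$ with the agent's last activation.

Let $x_i$ follow worker $i$'s recursion from $\theta_i^0$ without noise, using the price $\lambda^{k+1}$ at iteration $k$. By Lemma 1(a), $e_k=\|x_i^k-\hat\theta_i^k\|$ satisfies

$$e_{k+1}\le(1-\mu\gamma_i^k)e_k+K\gamma_i^k\gamma_{(k-B)_+}.$$

Thus $e_k\to0$ and $\sum_k\gamma_i^ke_k<\infty$. Moreover, $\sum_k\gamma_k(\|\theta^{k+1}-\theta^k\|+\|x^{k+1}-x^k\|)$ has finite mean. With Lemma 2 and (7), we obtain almost surely

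$$\theta^k-x^k\to0,\qquad\sum_k\gamma_k\|v^k-x^k\|<\infty .$$

Set $y^0=x^0$ and $y^{k+1}=y^k+\upsilon\gamma_s^k(x^k-y^k)$. An iteration of $(x,y,\lambda)$ is the server move of Lemma 3 followed by worker moves, up to an error of at most $\gamma_k\|A\|\|v^k-x^k\|$ in $\lambda$. The function $V$ is bounded and is Lipschitz in $\lambda$. Therefore

$$c_k=\eta\|x^k-y^k\|^2+g(y^k,\lambda^k)$$

satisfies $\sum_k\gamma_s^kc_k<\infty$. As $|c_{k+1}-c_k|\le K\gamma_k$, (7) gives $\sum_k\gamma_kc_k<\infty$. It follows that $c_k\to0$, because $c_k\ge2\epsilon$ forces the tail of this sum from $k$ to be at least $\epsilon^2/K$.

Taking $\lambda'=\mathcal P_\Lambda[(Ay-b)/\upsilon]$ in the definition of $g$ shows that $g\ge\upsilon\|\lambda-\lambda'\|^2$. So $\lambda^k$ is within $o(1)$ of the best response to $y^k$, and hence of the best response to $x^k$.

Now fix $T>0$, and consider a stretch of iterations ending at $k$ whose steps $\gamma_l$ sum to between $T$ and $T+1$. On it, $y$ varies by $o(1)$ as $k\to\infty$, and hence so does $\lambda$. Each worker's steps there sum to at least $T/B-o(1)$. Lemma 1(a) gives

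$$\limsup_k\|x_i^k-\chi_i(A_i^\top\lambda^k)\|\le e^{-\mu T/B}\operatorname{diam}\mathcal C_i .$$

Since $T$ is arbitrary, every limit point of $(x^k,\lambda^k)$ is the saddle point. ∎

## IV. Non-Convergent Examples

This section proves the lower bounds of Theorem 1.

**Resource Allocation Problem.** Take $q\le r$, $c>0$ and a symmetric $q\times q$ matrix $0\prec G\preceq I$. Let

$$f_i(\theta_i)=\tfrac\mu2\theta_i^2,\quad\mathcal C_i=[-1,1],\quad A=\sqrt{c\mu\upsilon}\,G^{1/2},\quad b=0,\quad\Lambda=[-R,R]^q,$$

with $R$ so large that the dual projection is never used. The saddle point is $0$, and $\mu\upsilon/\|A\|^2\ge1/c$.

To place $\Lambda$ in the nonnegative orthant, translate $\lambda$ by $R\mathbf 1$, subtract $R\mathbf 1^\top A_i\theta_i$ from $f_i$, and set $b=-\upsilon R\mathbf 1$. This leaves the dynamics unchanged. Additional workers and resources get zero coefficients, and those workers are always active. One can also make (1) strictly feasible by giving a worker extra supply coordinates with tiny coefficients and a large range. A large linear cost keeps them at zero.

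**Fluctuating speeds.** Let $q=1$, $G=1$, $c>1$ and $\epsilon=(c-1)/4$. We use no delays and produce a cobweb cycle. With $u=A\lambda/\mu$, the two updates are

$$\theta\leftarrow\mathcal P_{[-1,1]}[\theta-\gamma\mu(\theta+u)],\qquad u\leftarrow u+\gamma\upsilon(c\theta-u).$$

Start at $(\theta,u)=(1,0)$, so that $|u|\le c$ throughout. Choose $T$ with $2ce^{-\upsilon T}\le\epsilon$ and $\mu\epsilon T\ge2$.

Run the server alone until $\gamma_k$ is small. Then alternate server phases and worker phases, each with steps summing to between $T$ and $T+1$. The named agent is always active, and the other is active at multiples of $B$. In a phase starting at $k$, the other agent's steps sum to at most $(T+1)/B+\gamma_k$. For large $B$ and small $\gamma_k$, it therefore changes $c\theta$, or $u$, by at most $\epsilon$.

A server phase starting with $\theta=1$ ends with $u\ge c-2\epsilon$. Throughout the next phase $u\ge1+\epsilon$, so that phase ends with $\theta=-1$. By symmetry, the cycle repeats forever. This schedule is bounded and ordered, so all three thresholds are at least $1$.

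**A common scheme for delays.** Let $G=(I+\zeta H)/2$, where $H$ is symmetric and orthogonal and $\zeta<1$ is close to $1$. Prices arrive without delay.

To *serve* worker $j$, fix the buffer $v$, run the server alone, and then run worker $j$ alone. Each run has steps summing to at least $1$. A long server run brings $A_j^\top\lambda/\mu$ arbitrarily close to $c(Gv)_j$. If $c|(Gv)_j|>1$, the worker then reaches $-\operatorname{sign}(Gv)_j$ exactly, after finitely many steps.

Start with $\theta^0=\mathbf 1$ and $A^\top\lambda^0=2\mu\mathbf 1$. Run the workers alone until $\theta=-\mathbf 1$, keeping the buffer stamps at $0$.

Suppose now that $\theta=\varsigma\mathbf 1$ at the current time $k''$ and $\theta=-\varsigma\mathbf 1$ at an earlier time $k'$, where $\varsigma=\pm1$. It suffices to serve each worker $j$ from a buffer with stamps in $\{k',k''\}$ and with $c\varsigma(Gv)_j>1$. This returns $\theta$ to $-\varsigma\mathbf 1$, and the process repeats.

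**In-order delays.** Take $q=r$ and

$$H_{ji}=\frac{1}{q\sin\big(\pi(l-i+\frac12)/q\big)},\qquad l=q+1-j .$$

The entries depend only on $i+j$, so $H$ is symmetric. Let $e(t)=q^{-1/2}(e^{2\pi\mathrm i at/q})_a$, where $a=-\frac{q-1}2,\dots,\frac{q-1}2$. Then $(-1)^{l-i}H_{ji}=\langle e(l+\frac12),e(i)\rangle$. Both families of vectors are orthonormal bases, so $H$ is orthogonal. Each row satisfies

$$\sum_i|H_{ji}|=\frac1q\sum_{h=0}^{q-1}\csc\frac{\pi(h+\frac12)}q\ \ge\ \frac2\pi\sum_{0\le h<\lfloor q/2\rfloor}\frac1{h+\frac12}\ \ge\ \frac2\pi\ln q .$$

Begin with all buffer stamps equal to $k'$. For $l=1,\dots,q$, advance $\tau_l$ to $k''$ and serve worker $j=q+1-l$. The stamps never decrease. At stage $l$ we have $v_i=\varsigma\operatorname{sign}H_{ji}$, so

$$\varsigma(Gv)_j\ge\frac\zeta\pi\ln q-\frac12 .$$

Convergence fails whenever $1/c$ is below this value. Letting $\zeta\to1$ proves the lower bound in (ii). The construction also works with constant steps.

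**Out-of-order delays.** For $r<4$, the bound $\Gamma_{\rm all}\ge1$ suffices. Otherwise, let $q\in(r/2,r]$ be a power of two, and let $\sqrt qH$ be Sylvester's Hadamard matrix. For each $j$, choose the stamps so that $v_i=\varsigma\operatorname{sign}G_{ji}$. As $\zeta\to1$, the limit of $\varsigma(Gv)_j$ is at least

$$\tfrac12\big(\sqrt q+1-2/\sqrt q\big)\ge\tfrac12\sqrt q\ge\sqrt{r/8}.$$

This proves the lower bound in (iii). ∎

## V. Conclusions

In units of $\|A\|^2/\mu$, Asyn-PD needs regularization $1$ against fluctuating speeds, about $\pi^{-1}\ln n$ against in-order delays, and of order $\sqrt n$ against reordering. These values are not small, so a nearly unregularized run needs some control of the schedule. Centering the regularizer at a previous price only shifts $b$. The thresholds therefore also give the safe penalties $1/\upsilon$ for the inner problems of the method of multipliers.

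We have treated affine coupling constraints only, and the examples with delays use coefficients of both signs. The boundary case $\mu\upsilon=\|A\|^2$ remains open. So do the leading constant in (iii) and the leading constant in (ii) when $m\ll n$, where our bounds differ asymptotically by at most a factor of two.

## References

[1] Q. Li, M. Yemini, and H.-T. Wai, "Asynchronous and stochastic distributed resource allocation," arXiv:2509.01172, 2025.

[2] J. Koshal, A. Nedić, and U. V. Shanbhag, "Multiuser optimization: Distributed algorithms and error analysis," *SIAM J. Optim.*, vol. 21, 2011.

[3] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[4] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[5] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

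[6] V. Kozyakin, "Asynchronous systems: A short survey and problems," preprint, Boole Centre for Research in Informatics, 2003.

[7] R. Hannah and W. Yin, "On unbounded delays in asynchronous parallel fixed-point algorithms," *J. Sci. Comput.*, vol. 76, 2018.

[8] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," arXiv:2305.08535, 2023.

[9] M. T. Hale, A. Nedić, and M. Egerstedt, "Asynchronous multiagent primal-dual optimization," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] K. R. Hendrickson and M. T. Hale, "Totally asynchronous primal-dual convex optimization in blocks," arXiv:2107.10338, 2021.

[11] J. Bergh and J. Peetre, "On the spaces $V_p$ $(0<p\le\infty)$," *Boll. Un. Mat. Ital.*, vol. 10, 1974.

[12] G. Pisier and Q. Xu, "Random series in the real interpolation spaces between the spaces $v_p$," *Lecture Notes in Math.*, vol. 1267, 1987.

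[13] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[14] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[15] J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular truncation and finding the norm of a Hadamard multiplier," *Linear Algebra Appl.*, vol. 170, 1992.

[16] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, 1994.

[17] R. M. Łochowski and R. Ghomrasni, "The play operator, the truncated variation and the generalisation of the Jordan decomposition," *Math. Methods Appl. Sci.*, vol. 38, 2015.

## Appendix A. Proofs of Lemmas 1, 2 and 4

**Proof of Lemma 1.** Part (a) holds because $I-\gamma\nabla\Phi$ is $(1-\alpha\gamma)$-Lipschitz.

For $\nu\in N_{\mathcal C}(x)$ we have $x=\mathcal P_{\mathcal C}[x+\gamma\nu]$, so $\|x^+-x\|\le\gamma\rho(x,u)$. Also $(x-x^+)/\gamma-\nabla\Phi(x)-u\in N_{\mathcal C}(x^+)$. The same Lipschitz bound then gives $\gamma\rho(x^+,u)\le(1-\alpha\gamma)\|x^+-x\|$. These two estimates imply (b).

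For (c), $x^+$ minimizes $\ell(x)+\langle\nabla\ell(x),\cdot-x\rangle+\frac1{2\gamma}\|\cdot-x\|^2$ on $\mathcal C$. This function is $(1/\gamma)$-strongly convex, and it lies between $\ell$ and $\ell+\frac{1-\alpha\gamma}{2\gamma}\|\cdot-x\|^2$. ∎

**Proof of Lemma 2.** Delete the worker's inactive iterations, which preserves A3, and drop the index $i$. The inputs cancel, so $a_k=\mathbb E\|\delta^k\|^2$ satisfies $a_0=0$ and $a_{k+1}\le(1-\mu\gamma_k)a_k+\sigma^2\gamma_k^2$.

Put $t_k=\sum_{j<k}\gamma_j$, and let $\bar\gamma(t)=\gamma_k$ on $[t_k,t_{k+1})$. For $t$ in this interval,

$$a_k\le e^2\sigma^2\int_0^t\bar\gamma(t')e^{-\mu(t-t')}dt'\le\frac{e^2\sigma^2}{\mu}\big(\gamma_0e^{-\mu t/2}+\bar\gamma(t/2)\big).$$

Since $\int_0^\infty\sqrt{\bar\gamma}=\sum_k\gamma_k^{3/2}<\infty$, we get $\sum_k\gamma_k\sqrt{a_k}<\infty$. Thus the first sum has finite mean.

By compactness, $D_k=\|\delta^{k+1}-\delta^k\|\le\gamma_k(K+\|\xi^k\|)$. The terms of the second sum are at most $2\|\delta^k\|D_k+D_k^2$, so that sum has finite mean by Cauchy–Schwarz. It dominates the total variation of $\|\delta^k\|^2$. Hence $\|\delta^k\|$ converges almost surely, and the first sum forces the limit to be zero. ∎

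**Proof of Lemma 4.** Subtracting the minimal residual vector from $u^0$ gives an input $u^{-1}$ with $x^0=\chi(u^{-1})$ and $\|u^{-1}-u^0\|=\rho(x^0,u^0)$. Let $\tilde u$ be $u$ with this entry prepended. A single jump has seminorm equal to its size, so $[\tilde u]\le[u]+\rho(x^0,u^0)$.

Let $z$ attain $T_{\tilde u}(\epsilon)$. Let $y$ be the run with the same steps, inputs $z^k$, and start $y^0=\chi(z^{-1})$. By Lemma 1(a), $\alpha\|x^k-y^k\|\le\epsilon/2$ for all $k$. By Lemma 1(b),

$$\alpha\|y^{k+1}-y^k\|\le\rho(y^k,z^{k-1})-\rho(y^{k+1},z^k)+\|z^k-z^{k-1}\| .$$

Summing gives $\operatorname{TV}(\alpha y)\le\operatorname{TV}(z)$. Thus $T_{\alpha x}(\epsilon)\le T_{\tilde u}(\epsilon)$ for every $\epsilon$. ∎

## Appendix B. Proof of Lemma 3

*Worker step.* Add $\mu\gamma$ times Lemma 1(c) at $y_i$ to $1-\mu\gamma$ times Lemma 1(c) at $x_i$. This gives

$$\ell_i(x_i^+)+\tfrac\mu2\|x_i^+-y_i\|^2\le\mu\gamma\,\ell_i(y_i)+(1-\mu\gamma)\big(\ell_i(x_i)+\tfrac\mu2\|x_i-y_i\|^2\big).$$

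Hence the $i$th maximum in $V$ does not increase.

*Server step.* Put $z=x-y$, $w=(\lambda^+-\lambda)/t$ and $p=Ay-b-\upsilon\lambda$. Then

$$\nu:=p+Az-\upsilon w\in N_\Lambda(\lambda^+),\qquad p^+:=Ay^+-b-\upsilon\lambda^+=(1-t)p+t\nu .$$

Let $S=\langle w,\nu\rangle\ge0$ and $D=\langle w,Az\rangle-\upsilon\|w\|^2$. Then $\langle w,p\rangle=S-D$ and $\langle w,p^+\rangle=S-(1-t)D$.

Write $g=g(y,\lambda)$ and $g^+=g(y^+,\lambda^+)$. The number $\max_{\lambda'\in\Lambda}\langle\lambda'-\lambda^+,p\rangle=g-t(S-D)$ is nonnegative, and $g^+$ is at most $1-t$ times it. Since $2(1-t)\le2-t$,

$$2g^+-2g\le-tg-t(2-t)(S-D).\tag{8}$$

Now replace $y_i$ by $y_i^+$ at the old price. Both entries of the $i$th maximum are then at most the old maximum minus $\frac\mu2t(2-t)\|z_i\|^2$. For the first entry this uses strong convexity. Changing the price adds at most

$$t\langle w,A_iy_i^+\rangle+t(1-t)\|A_i^\top w\|\|z_i\|$$

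to either entry. Therefore $V-2g$ increases by at most

$$t\langle w,p^+\rangle+\tfrac\upsilon2t^2\|w\|^2-\tfrac\mu2t(2-t)\|z\|^2+t(1-t)\|A\|\|w\|\|z\|.\tag{9}$$

Add (8) and (9), drop the term $-t(1-t)S$, and use $D\le\|A\|\|w\|\|z\|-\upsilon\|w\|^2$. The change in $V$ is at most

$$-tg-t(2-t)\big(\tfrac\mu2\|z\|^2-\|A\|\|w\|\|z\|+\tfrac\upsilon2\|w\|^2\big)\le-tg-t\eta\|z\|^2 .\qquad∎$$

## Appendix C. Proof of Lemma 5

We express the seminorm as a pairing, bound that pairing for a server that responds instantly, and then account for the server's lag.

For a sequence $y^0,\dots,y^N$, a *test sequence* is $\phi^{-1},\dots,\phi^N$ with $\phi^{-1}=\phi^N=0$. Put

$$\mathcal I(\phi,y)=\sum_{k=0}^{N-1}\langle\phi^k,y^{k+1}-y^k\rangle .$$

**Lemma 6.** *Every finite sequence $y$ has a test sequence $\phi$ with $[\phi]\le[y]$ and $2\,\mathcal I(\phi,y)=[y]^2$.*

*Proof.* The minimax theorem and summation by parts give

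$$T_y(\epsilon)=\max\big\{2\,\mathcal I(\phi,y)-\epsilon\operatorname{TV}(\phi):\ \max_k\|\phi^k\|\le\tfrac12\big\}.$$

In particular, $T_y$ is convex and Lipschitz. Let $\phi_\epsilon$ be the maximizer of least Euclidean norm. It is Borel in $\epsilon$ and vanishes for large $\epsilon$. Since $-\operatorname{TV}(\phi_\epsilon)$ is a subgradient of $T_y$ at $\epsilon$,

$$\int_\epsilon^\infty\operatorname{TV}(\phi_a)\,da=T_y(\epsilon),\qquad\int_0^\infty a\operatorname{TV}(\phi_a)\,da=\int_0^\infty T_y .$$

Take $\phi=\int_0^\infty\phi_a\,da$. Then $2\,\mathcal I(\phi,y)=2\int_0^\infty T_y=[y]^2$. The sequence $\int_\epsilon^\infty\phi_a\,da$ is within $\epsilon/2$ of $\phi$ and has variation at most $T_y(\epsilon)$. Hence $T_\phi\le T_y$. ∎

For points $y_0,\dots,y_q$, let $\mathsf V(y)^2$ be the largest sum of squared increments over non-overlapping intervals.

**Lemma 7.** *For all $\psi_0,\dots,\psi_q$ and $y_0,\dots,y_q$,*

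$$\Big|\sum_{j=0}^{q-1}\langle\psi_j-\psi_0,\ y_{j+1}-y_j\rangle\Big|\le\Big(\frac{\ln q}\pi+C\Big)\mathsf V(\psi)\mathsf V(y).$$

*Proof.* Close both polygons into cycles of length $4q$: pause for $q$ steps, return linearly to the start in $q$ steps, and pause for $q$ more. This changes the sum by at most $\mathsf V(\psi)\mathsf V(y)$.

By Parseval's identity for the unitary discrete Fourier transform, the cyclic sum has modulus at most $\sqrt{\mathcal D(\psi)\mathcal D(y)}$, where

$$\mathcal D(y)=\sum_\omega|e^{\mathrm i\omega}-1|\,\|\hat y(\omega)\|^2=\frac4\pi\sum_{h\ge1}\frac1{4h^2-1}\sum_{j\in\mathbb Z_{4q}}\|y_{j+h}-y_j\|^2 .$$

The second equality is the Fourier series $|\sin a|=\frac8\pi\sum_{h\ge1}\sin^2(ha)/(4h^2-1)$.

For $h\le q$, no window of $h$ steps meets both the original part and the return. The windows meeting the original part split into $h$ non-overlapping families. At most $2q$ windows meet the return, each with increment at most $h\mathsf V(y)/q$. So the inner sum is at most $(h+2h^2/q)\mathsf V(y)^2$. For $h>q$ it is at most $4q\mathsf V(y)^2$. Summing gives $\mathcal D(y)\le(\pi^{-1}\ln q+C)\mathsf V(y)^2$, and likewise for $\psi$. ∎

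The next lemma is the central estimate. It replaces the logarithm of the length in Lemma 7 by a quantity independent of the length.

**Lemma 8.** *Let $\|A\|\le1$ and $\sum_i\|A_i\|^2\le a$ with $a\ge1$, and let $F$ be 1-Lipschitz. For all sequences $x_i$ and test sequences $\phi_i$,*

$$|\mathcal I(A\phi,F(Ax))|\le\kappa(a)\,\mathsf N(\phi)\,\mathsf N(x),\qquad\kappa(a)=\frac{\ln a}\pi+C\sqrt{1+\ln a}.$$

*Proof.* Put $M=\lceil12e^{\sqrt{\ln a}}\rceil$ and $p=\lceil\ln a/\ln M\rceil+1$.

Interpolate the sequences on $[0,2N+1]$, moving one at a time. On $[2k,2k+1]$, $\phi$ moves linearly from $\phi^{k-1}$ to $\phi^k$. On $[2k+1,2k+2]$, $x$ moves linearly from $x^k$ to $x^{k+1}$. With $\psi=A\phi$ and $y=F(Ax)$, the pairing equals $\int\langle\psi,dy\rangle$. Approximants are interpolated in the same way, so (S1) holds for real intervals. Write $\Delta_J$ for the increment over an interval $J$.

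*Step 1: scales.* For $l\in\mathbb Z$, let $\epsilon_{i,l}$ solve $T_{x_i}(\epsilon)=M^l\epsilon$. It is non-increasing in $l$. If $0<\epsilon<\epsilon_{i,l}$, then $M^l\le T_{x_i}(\epsilon)/\epsilon$. Hence

$$\sum_lM^l\epsilon_{i,l}^2=\int_0^\infty2\epsilon\sum_{l:\,\epsilon<\epsilon_{i,l}}M^l\,d\epsilon\le2[x_i]^2.\tag{10}$$

Let $z_{i,l}$ attain $T_{x_i}(\epsilon_{i,l})$. Define the atomless measure $\mathsf m_l=\sum_i\|A_i\|\,\|dz_{i,l-p}\|$. Since $a\le M^{p-1}$, its total mass satisfies

$$M^{-l}|\mathsf m_l|^2\le M^{-l}M^{2(l-p)}a\sum_i\epsilon_{i,l-p}^2\le\frac1M\sum_iM^{l-p}\epsilon_{i,l-p}^2.\tag{11}$$

*Step 2: increments at each scale.* For each $l$, let $\mathcal J_l$ be any family of at most $M^{l+2}$ non-overlapping intervals, each with $\mathsf m_l(J)\le M^{-l}|\mathsf m_l|$. We claim that

$$\Big(\sum_l\sum_{J\in\mathcal J_l}\|A\Delta_Jx\|^2\Big)^{1/2}\le\Big(\sqrt{p+10}+\sqrt{2/M}\Big)\mathsf N(x).\tag{12}$$

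Split $\Delta_Jx_i$ into its projection onto the ball of radius $\epsilon_{i,l-p}$ and a remainder. The remainder has norm at most $\|\Delta_Jz_{i,l-p}\|$. So $A$ maps the remainders to a vector of norm at most $\mathsf m_l(J)$. By (10) and (11), the squares of these norms sum to at most $(2/M)\mathsf N(x)^2$.

For the projected parts, write $D_J=\|\Delta_Jx_i\|$, $\epsilon^+=\epsilon_{i,l-p}$ and $\epsilon^-=\epsilon_{i,l+2}$. Then

$$\sum_{J\in\mathcal J_l}\min\{D_J,\epsilon^+\}^2\le2\int_0^{\epsilon^+}\sum_J(D_J-\epsilon)_+\,d\epsilon\le4M^{l+2}(\epsilon^-)^2+2\int_{\epsilon^-}^{\epsilon^+}T_{x_i}.$$

Here (S1) bounds the integrand by $T_{x_i}(\epsilon)$ above $\epsilon^-$. Below $\epsilon^-$, it bounds it by $T_{x_i}(\epsilon^-)+M^{l+2}\epsilon^-=2M^{l+2}\epsilon^-$. Each $\epsilon$ lies in $(\epsilon^-,\epsilon^+)$ for at most $p+2$ values of $l$. By (10), the sum over $l$ is therefore at most $(p+10)[x_i]^2$. Since $\|A\|\le1$, this proves (12).

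*Step 3: nested partitions.* For $l\ge0$, choose a set $\mathcal Q_l$ of at most $3(M^l-1)$ interior points that cuts each of three measures into $M^l$ equal parts. The measures are $\mathsf m_l$, its analogue for $\phi$, and Lebesgue measure.

Fix a large $l^*$, and let $\Pi_{l^*}=\bigcup_{j\le l^*}\mathcal Q_j$. For $l=l^*-1,\dots,0$, let $\Pi_l$ consist of $\bigcup_{j\le l}\mathcal Q_j$ and every $(2M)$th point of $\Pi_{l+1}$. Put $\Pi_{-1}=\emptyset$.

These sets are nested, and $|\Pi_l|<6M^l+|\Pi_{l+1}|/(2M)$. Downward induction gives $|\Pi_l|<12M^l$. Thus $\Pi_l$ has at most $M^{l+1}$ cells. Each of them contains at most $2M$ cells of $\Pi_{l+1}$, and carries at most a fraction $M^{-l}$ of each level-$l$ measure. These statements also hold for $l=-1$.

*Step 4: telescoping.* Let $I_l$ be the left-endpoint Riemann sum of $\int\langle\psi,dy\rangle$ on $\Pi_l$. Then $I_{-1}=0$, and $I_{l^*}$ tends to the integral as $l^*\to\infty$.

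The difference $I_{l+1}-I_l$ is a sum, over the cells of $\Pi_l$, of expressions as in Lemma 7 with $q\le2M$. The intervals attaining $\mathsf V(y)$ in these cells together form a family $\mathcal J_l$ as in Step 2, and $\|\Delta_Jy\|\le\|A\Delta_Jx\|$. The same holds for $\psi$ and $\phi$. Cauchy–Schwarz over all cells and levels, followed by (12), gives

$$|I_{l^*}|\le\Big(\frac{\ln 2M}\pi+C\Big)\Big(\sqrt{p+10}+\sqrt{2/M}\Big)^2\,\mathsf N(\phi)\mathsf N(x).$$

Since $p\le CM$, the squared factor is at most $\ln a/\ln M+C$. The choice of $M$ now gives the claim. ∎

**Proof of Lemma 5.** By rescaling, assume $\|A\|=\upsilon=1$, and work on a finite horizon $N$. The server runs

$$\lambda^{k+1}=\mathcal P_\Lambda[(1-t_k)\lambda^k+t_ku^k],\qquad u^k=Av^k-b,\quad t_k\in[0,1].$$

Put $Y=\mathsf N(A^\top\lambda)$. Lemma 6, applied to each $A_i^\top\lambda$, gives $\phi$ with $\mathsf N(\phi)\le Y$ and $Y^2=2\,\mathcal I(\psi,\lambda)$, where $\psi=A\phi$.

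*Step 1: the server's lag.* Cut the horizon at $0=k_0<\dots<k_J=N$ so that the steps in each block sum to less than $2$, and to at least $1$ except possibly in the last block. Define

$$p_j=\mathcal P_\Lambda[u^{k_j}],\qquad\omega_j=\max_{k_j\le k\le k_{j+1}}\|u^k-u^{k_j}\|,$$

$$E_j(\lambda)=\|\lambda-u^{k_j}\|^2-\|p_j-u^{k_j}\|^2\ \ge\ \|\lambda-p_j\|^2\qquad(\lambda\in\Lambda).$$

By (S1), $\sum_j\omega_j^2\le\mathsf N(v)^2$. For a step $t>0$ in block $j$ and any $y\in\Lambda$, Lemma 1(c) gives

$$E_j(\lambda^+)+\tfrac1t\|\lambda^+-y\|^2\le E_j(y)+\tfrac{1-t}t\|\lambda-y\|^2+2\omega_j\|\lambda^+-y\| .$$

The choices $y=(1-t)\lambda+tp_j$ and $y=\lambda$ yield, respectively,

$$E_j(\lambda^+)\le(1-t)E_j(\lambda)+t\omega_j^2,\qquad\frac{\|\lambda^+-\lambda\|^2}{2t}\le E_j(\lambda)-E_j(\lambda^+)+2t\omega_j^2.\tag{13}$$

On passing to the next block,

$$E_{j+1}(\lambda)\le\max_{y\in\Lambda}\big\{E_j(\lambda)-E_j(y)+2\omega_j\|\lambda-y\|\big\}\le\big(\sqrt{E_j(\lambda)}+\omega_j\big)^2 .$$

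Thus $g_j=\sqrt{E_j(\lambda^{k_j})}$ satisfies $g_{j+1}\le e^{-1/2}g_j+2\omega_j$, with the factor $1$ in place of $e^{-1/2}$ for the last block. Strong convexity gives $g_0\le\rho_s$.

Let $L_j$ be the total variation of $\lambda$ on block $j$. By (13) and Cauchy–Schwarz, $L_j^2\le4g_j^2+16\omega_j^2$. Altogether,

$$\sum_j\|\lambda^{k_j}-p_j\|^2+\sum_jL_j^2\le C\big(\mathsf N(v)+\rho_s\big)^2.\tag{14}$$

*Step 2: removing the lag.* In $\mathcal I(\psi,\lambda)$, replace $\psi^k$ by $\psi^{k_j}$ on block $j$. The error is at most $\sum_jL_j\max_{k_j\le k<k_{j+1}}\|\psi^k-\psi^{k_j}\|$.

Next replace each $\lambda^{k_j}$ by $p_j$. By summation by parts, this error pairs the vectors $\lambda^{k_j}-p_j$ with non-overlapping increments of $\psi$. By (S1) and (14),

$$\Big|\mathcal I(\psi,\lambda)-\sum_{j<J}\langle\psi^{k_j},p_{j+1}-p_j\rangle\Big|\le CY\big(\mathsf N(v)+\rho_s\big).\tag{15}$$

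*Step 3: the instantaneous response.* Call the sum in (15) $\Sigma$. It is a pairing of subsequences, whose seminorms are no larger by (S3). By (6), Lemma 8 with $F=\mathcal P_\Lambda[\,\cdot-b]$ gives

$$|\Sigma|\le\kappa(m)\,Y\,\mathsf N(v).$$

For a second bound, note that $v\mapsto A^\top\mathcal P_\Lambda[Av-b]$ is firmly nonexpansive. It therefore equals $\frac12(I+F')$ for a 1-Lipschitz map $F'$. Apply Lemma 8 to $F'$ with the identity matrix and $a=n$. Apply it to the identity term one worker at a time, with $a=1$. This gives

$$|\Sigma|\le\tfrac12\big(\kappa(n)+\kappa(1)\big)\,Y\,\mathsf N(v).$$

Since $Y^2=2\,\mathcal I(\psi,\lambda)$, we conclude that

$$Y\le\big(\min\{2\kappa(m),\kappa(n)\}+C\big)\mathsf N(v)+C\rho_s\le\bar\Gamma\,\mathsf N(v)+C\rho_s$$

for a suitable universal $C_0$. ∎

## Appendix D. Proof of Theorem 2

Lemmas 4 and 5 do not require vanishing steps. By (5) with $\delta=0$, $\mathsf N(\theta)\le K$ and the iterates converge to the saddle point. No constant below depends on the schedule.

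Let $X_j=\mathsf N(\theta)$ and $Z_j=[\lambda]$, both computed on $[k_j,\infty)$. Let $\omega_j^2$ be the sum, over the agents, of the squared diameters of their iterates on $[k_j,k_{j+1}]$. Put

$$\Omega_j^2=\omega_j^2+\omega_{j+1}^2+\omega_{j+2}^2,\qquad W_j=\sum_{l\ge j}\omega_l^2 .$$

For $j\ge2$, each agent's last step before $k_j$ lies in $[k_{j-1},k_j)$. Its inputs at that step and at $k_j$ have stamps in $[k_{j-2},k_j]$. By Lemma 1(b), its residual at $k_j$ is at most $K(\omega_{j-2}+\omega_{j-1})$.

Apply Lemma 4 to all agents from time $k_{j+3}$, and Lemma 5 from time $k_{j+2}$. This gives

$$X_{j+3}\le\frac{\bar\Gamma\|A\|^2}{\mu\upsilon}X_j+K\Omega_j,\qquad Z_{j+3}\le K(X_j+\Omega_j).$$

Hence $X_{j+3}^2\le\beta_1X_j^2+K_1\Omega_j^2$ for some $\beta_1<1$. By (S1),

$$W_j\le\Omega_j^2+X_{j+3}^2+Z_{j+3}^2\le K(X_j^2+\Omega_j^2).$$

Therefore $U_j=X_j^2+(K_1+1)W_j$ satisfies

$$U_j-U_{j+3}\ge(1-\beta_1)X_j^2+\Omega_j^2\ge U_j/K .$$

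The sequence $U_j$ is non-increasing and $U_0\le K$, so it decays geometrically. Finally, (S1) gives $\Delta^k\le X_{j+3}^2+Z_{j+3}^2\le KU_j$ for $k\ge k_{j+3}$. Compactness covers $k<k_3$. ∎
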